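\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{known}{Suzuki's theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}
\newcommand{\atom}[1]{\langle #1\rangle}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}

\title{Pareto Extensions in Social Ranking:\\ Maximal Solutions, Unique Extensions, and Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki recently characterized Pareto-extension Lex-cel (PEL), a solution that ranks individuals from several rankings of their coalitions. His theorem assumes an infinite population, and one of its five axioms prescribes the Lex-cel outcome for every single ranking. We remove each of these two assumptions in turn. For a countably infinite population, we prove that exactly twelve neutral solutions are maximally decisive subject to three of his axioms: quasi-consistency, weak coalitional anonymity, and independence of symmetric power relations. Every other such solution arises from one of the twelve by adding ties. For the same population, we characterize PEL by axioms that do not mention Lex-cel, and we prove a converse of Suzuki's theorem: a neutral solution for single nonempty rankings has a unique extension satisfying his other four axioms if and only if it is Lex-cel, dual Lex-cel, or the reverse of one of them. For a finite population of $m\geq2$ individuals, we show that his five axioms force the PEL outcome at every profile listing at most $2^{m-2}+1$ coalitions, counted with repetition. This bound is exact for every $m$.
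\end{abstract}

\section{Introduction}\label{sec:intro}

Researchers, athletes, and firms are often observed only through the teams in which they work. The theory of \textit{social ranking} \cite{MO} asks how a ranking of such teams, called a \textit{power relation}, should be converted into a ranking of individuals. A prominent answer is \textit{Lex-cel} \cite{BLM}: of two individuals, prefer the one who appears more often in the best class of teams in which their numbers of appearances differ. Suzuki \cite{Suzuki} has extended the theory to \textit{profiles}, which contain one power relation for each of several criteria.

\begin{example}\label{ex:intro}
Three criteria rank some teams of researchers as follows:
\[
\pi:\begin{cases}
\{1\}\succ_1\{2\}\sim_1\{2,3\},\\
\{1,3\}\succ_2\{2\},\\
\{2,3\}\succ_3\{1\}.
\end{cases}
\]
Lex-cel prefers researcher $1$ to researcher $2$ under the first two criteria, and $2$ to $1$ under the third. A majority vote therefore favors $1$, while a count of all appearances favors $2$. Should either be ranked above the other?
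\end{example}

Suzuki's solution, \textit{Pareto-extension Lex-cel} (PEL), declares a tie. It puts $x$ above $y$ exactly when Lex-cel does so under some criterion and does the opposite under none. His main theorem characterizes PEL by five axioms. Four are general principles: quasi-consistency (QCON), quasi-union consistency (QUCON), weak coalitional anonymity (WCA), and independence of symmetric power relations (ISPR). The fifth, Lex-cel extension (LE), says that the solution is Lex-cel whenever there is only one criterion. Thus the lexicographic comparison is assumed, and the theorem leaves open what the general principles imply by themselves. The theorem also assumes infinitely many individuals, and its proof repeatedly recruits new ones.

Our contribution has three parts. The population is countably infinite in the first two.

\begin{enumerate}
\item We drop both LE and QUCON. Every neutral solution satisfying QCON, WCA, and ISPR is obtained by adding ties to one of twelve explicit solutions, and none of the twelve can be omitted (Theorem~\ref{thm:twelve}). The same bound holds for each ordered pair of individuals separately if neutrality is reduced to one obvious tie per pair. If transitivity is also required, only three solutions remain, and all three ignore the order of the coalitions (Theorem~\ref{thm:transitive}).

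\item We determine the role of Lex-cel in the characterization. Under QCON, WCA, and ISPR, PEL is the most decisive solution that gives the expected verdicts on three kinds of rankings, each with at most three coalitions. In the exact characterization, LE can be replaced by three of its elementary consequences (Theorem~\ref{thm:PEL}). Conversely, exactly four neutral solutions for single power relations have a unique extension satisfying the four general principles: Lex-cel, dual Lex-cel, and their reverses (Theorem~\ref{thm:unique}).

\item We pass to a population of $m\geq2$ individuals. Here the five axioms never single out PEL on all profiles. They do force its outcome at every profile listing at most $2^{m-2}+1$ coalitions, counted with repetition, and this fails for $2^{m-2}+2$ (Theorem~\ref{thm:finite}).
\end{enumerate}

\paragraph{Related literature}
The closest work is \cite{Suzuki}, from which we take the model, PEL, and the five axioms. We also build on two ideas in its proofs: deleting power relations at which Lex-cel is indifferent, and merging a profile with a renamed and reordered copy of itself.

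For a single power relation, Lex-cel and its dual are due to Bernardi, Lucchetti, and Moretti \cite{BLM}, and weak coalitional anonymity is used in \cite{AMRS,SH}. Suzuki and Horita \cite{SH} introduced consistency under merging and used it to characterize these two solutions. Suzuki, Aleandri, and Moretti \cite{SAM} studied consistency under particular kinds of merging. Consistency in their sense constrains ties as well as strict comparisons. Our setting differs in that QCON constrains only strict comparisons and the input is a profile.

Separation arguments have a long history in measurement theory \cite{Scott} and in the study of consistent voting rules \cite{Young}. We combine such an argument with a Ramsey-type fact: every long real sequence has a subsequence that is, up to translation, rapidly growing or rapidly decaying. This idea comes from Bukh and Matou\v{s}ek \cite{BM}, who credit it to Rosenthal; see also \cite{JT}. We include a proof of the simple version that we need.

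\paragraph{Roadmap of the paper}
Section~\ref{sec:model} sets up the model and the axioms. Section~\ref{sec:maximal} presents the twelve solutions, and Section~\ref{sec:extending} treats PEL, unique extensions, and finite populations. Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:independence} examines the independence of the axioms.

\section{Model}\label{sec:model}

\subsection{Basic model}

\paragraph{Profiles and solutions}
Write $[n]:=\{1,\dots,n\}$. Let $X$ be the set of individuals. It is countably infinite unless we say otherwise. A \textit{coalition} is a finite, possibly empty, subset of $X$, and $\mathcal X$ is the set of coalitions. A \textit{power relation} is a weak order $\succsim$ on a nonempty finite subset of $\mathcal X$, called its \textit{domain}.\footnote{Nonemptiness is implicit in \cite{Suzuki}, where QUCON is an independent axiom. If the empty relation were admitted, QUCON would follow from QCON and ISPR by padding two profiles with empty relations and merging them.} We write $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ to list its equivalence classes from best to worst. The power relation whose domain is the single coalition $S$ is denoted by $\atom{S}$ and called an \textit{atom}.

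A \textit{profile} is a nonempty finite multiset $\pi=\mset{\succsim_1,\dots,\succsim_n}$ of power relations, its \textit{members}. The sum of two multisets is written $\pi_1+\pi_2$. We identify $\succsim$ with the profile $\mset{\succsim}$.

\begin{definition}
A \textit{social ranking solution} (SRS) $R$ assigns to every profile $\pi$ a reflexive and complete binary relation $R_\pi$ on $X$.
\end{definition}

The asymmetric and symmetric parts of $R_\pi$ are $P_\pi$ and $I_\pi$. If $xP_\pi y$, we say that $x$ \textit{beats} $y$ at $\pi$. The restriction of $R_\pi$ to $\{x,y\}$ is the \textit{verdict} on that pair. To define an SRS, it suffices to give an asymmetric relation $P_\pi$ for every $\pi$.

An SRS $R$ is a \textit{coarsening} of $R'$ if $P_\pi\subseteq P'_\pi$ for all $\pi$. A member of a class of SRSs is \textit{maximal} if it is not a coarsening of any other member.

\paragraph{Margins and words}
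Fix an ordered pair $(x,y)$ of distinct individuals. The following notions refer to this pair, which we suppress from the notation.

The \textit{type} of a coalition $S$ is $S\cap\{x,y\}$. The \textit{margin} of a class of coalitions is its number of coalitions of type $\{x\}$ minus its number of type $\{y\}$. The \textit{word} of a power relation is the list of the margins of its classes, from best to worst, with all zeros deleted. The relation is \textit{balanced} if its word is empty. Let $\tp(\succsim)$ and $\bt(\succsim)$ be the signs of the first and last entries of the word; both are $0$ if $\succsim$ is balanced.

Let $a_\pi(x)$ be the number of ranked coalitions containing $x$, summed over the members of $\pi$. Then
\[
s(\pi):=a_\pi(x)-a_\pi(y)
\]
is the sum of all entries of all words in $\pi$. In Example~\ref{ex:intro}, the words for the pair $(1,2)$ are $(1,-2)$, $(1,-1)$, and $(-1,1)$, and $s(\pi)=-1$.

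\paragraph{Pareto extensions}
A \textit{single-relation solution} $F$ assigns a reflexive and complete relation on $X$ to each power relation. An SRS \textit{extends} $F$ if it agrees with $F$ on all one-member profiles. Following Sen \cite{Sen}, the \textit{Pareto extension} of $F$ lets $x$ beat $y$ at $\pi$ when, under $F$, $x$ beats $y$ at some member of $\pi$ and $y$ beats $x$ at none.

Under \textit{Lex-cel}, $x$ beats $y$ when $\tp(\succsim)=1$. Under \textit{dual Lex-cel}, $x$ beats $y$ when $\bt(\succsim)=-1$. The \textit{reverse} of a solution inverts all its strict comparisons. PEL, written $R^{PEL}$, is the Pareto extension of Lex-cel.

\subsection{Inter-profile axioms}

Let $\succsim_1$ and $\succsim_2$ have disjoint domains. A \textit{merging sum} of them is a weak order on the union of the domains whose restrictions to the two domains are $\succsim_1$ and $\succsim_2$. A merging sum of two profiles with equally many members is formed by matching their members one to one, with disjoint domains in each matched pair, and taking a merging sum of every pair. In both cases, $\oplus$ denotes the set of all merging sums.

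\begin{definition}[\cite{Suzuki}]
An SRS satisfies
\begin{itemize}
\item \textit{quasi-consistency} (QCON) if $xP_{\pi_1}y$ and $xP_{\pi_2}y$ imply $xP_\pi y$ for all $\pi\in\pi_1\oplus\pi_2$;
\item \textit{quasi-union consistency} (QUCON) if $xP_{\pi_1}y$ and $xP_{\pi_2}y$ imply $xP_{\pi_1+\pi_2}y$.
\end{itemize}
\end{definition}

\subsection{Complementary axioms}

For a permutation $\tau$ of $\mathcal X$, let $\succsim^\tau$ and $\pi^\tau$ result from replacing each coalition $S$ by $\tau(S)$ throughout. A permutation of $X$ acts on coalitions, and hence on profiles, in the same way. A power relation is \textit{symmetric} in $x$ and $y$ if transposing these two individuals leaves it unchanged. Such a relation is balanced.

\begin{definition}[\cite{Suzuki}]
An SRS satisfies
\begin{itemize}
\item \textit{Lex-cel extension} (LE) if it extends Lex-cel;
\item \textit{weak coalitional anonymity} (WCA) if $\pi$ and $\pi^\tau$ yield the same verdict on $\{x,y\}$ whenever $\tau$ preserves types for this pair;
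\item \textit{independence of symmetric power relations} (ISPR) if $\pi$ and $\pi+\mset{\succsim}$ yield the same verdict on $\{x,y\}$ whenever $\succsim$ is symmetric in $x$ and $y$;
\item \textit{neutrality} (NT) if $xR_\pi y\Leftrightarrow\sigma(x)R_{\pi^\sigma}\sigma(y)$ for every permutation $\sigma$ of $X$;
\item \textit{transitivity} (TR) if $R_\pi$ is transitive for every profile $\pi$.
\end{itemize}
\end{definition}

Neutrality of a single-relation solution is defined likewise. Our point of departure is the following result.

\begin{known}[{\cite[Theorem 7]{Suzuki}}]
For countably infinite $X$, PEL is the only SRS satisfying LE, QCON, QUCON, WCA, and ISPR.
\end{known}

In place of LE, we use the conditions below. Each concerns one-member profiles only, and each follows from LE.

\begin{definition}
An SRS satisfies the following axioms if the stated condition holds for all distinct $x,y,z\in X$.
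\begin{itemize}
\item \textit{Minimal symmetry} (SYM): $x$ and $y$ are tied at $\atom{\{x,y\}}$.
\item \textit{Participation} (PAR): $x$ beats $y$ at $\atom{\{x\}}$.
\item \textit{Minimal excellence} (EX): $x$ beats $y$ at $\{\{x\}\}\succ\{\{y\},\{y,z\}\}$.
\item \textit{Positive responsiveness} (PR): if $x$ and $y$ are tied at $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$, and $S$ is a coalition of type $\{x\}$ outside its domain, then $x$ beats $y$ at $\Sigma_1\succ\dots\succ\Sigma_l\succ\{S\}$.
\end{itemize}
\end{definition}

SYM is also a consequence of NT. PAR says that one achievement is better than none, and EX says that one good achievement outweighs two inferior ones. PR, in the spirit of May \cite{May}, lets one additional achievement break a tie. It does not favor lexicographic comparison, since counting appearances satisfies it too.

\section{Maximal quasi-consistent solutions}\label{sec:maximal}

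We begin with the consequences of QCON, WCA, and ISPR when Lex-cel is not assumed.

\begin{definition}\label{def:twelve}
Let $\mathcal K:=\{-1,0,1\}\times\{-1,1\}\times\{\tp,\bt\}$. For $\kappa=(\alpha,\beta,e)\in\mathcal K$, the SRS $R^\kappa$ lets $x$ beat $y$ at $\pi$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $\alpha s(\pi)>0$, or
\item $\alpha s(\pi)=0$ and $\beta e(\succsim)\geq0$ for all members $\succsim$ of $\pi$, with strict inequality for at least one.
\end{enumerate}
The restriction of $R^\kappa$ to single power relations is denoted by $F^\kappa$.
\end{definition}

Exchanging $x$ and $y$ negates $s$ and $e$, so this relation is asymmetric. The four solutions with $\alpha=0$ are the Pareto extensions of Lex-cel, dual Lex-cel, and their reverses; PEL is the case $\kappa=(0,1,\tp)$. The other eight first compare total appearances, in one direction or the other, and use one of those four when the totals are equal.

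\begin{theorem}\label{thm:twelve}
Let $X$ be countably infinite.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $R$ satisfies QCON, WCA, ISPR, and SYM. For every ordered pair $(x,y)$ of distinct individuals, there is $\kappa\in\mathcal K$ such that
\[
xP_\pi y\ \Longrightarrow\ xP^\kappa_\pi y\qquad\text{for all profiles }\pi.
\]
\item Every SRS satisfying QCON, WCA, ISPR, and NT is a coarsening of some $R^\kappa$. The maximal SRSs satisfying these four axioms are exactly the twelve distinct solutions $R^\kappa$, and all twelve satisfy QUCON.
\end{enumerate}
\end{theorem}

The index $\kappa$ does not depend on the profile or on its number of members. Thus lexicographic comparison, unanimity among criteria, and QUCON all appear in the maximal solutions without being assumed.

PEL is not transitive \cite{Suzuki}. The next theorem shows that, under the same principles, this cannot be repaired by starting from another way of reading a ranking. Let $R^A$ be the \textit{appearance rule}, under which $x$ beats $y$ when $a_\pi(x)>a_\pi(y)$. Let $R^U$ be the rule that always ties everyone.

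\begin{theorem}\label{thm:transitive}
Let $X$ be countably infinite. An SRS satisfies QCON, WCA, ISPR, SYM, and TR if and only if it is $R^A$, the reverse of $R^A$, or $R^U$.
\end{theorem}

\section{Extending Lex-cel and other solutions}\label{sec:extending}

\subsection{Characterization of PEL without Lex-cel extension}

PEL is the only one of the twelve solutions that satisfies both PAR and EX. This leads to the following strengthening of Suzuki's theorem.

\begin{theorem}\label{thm:PEL}
Let $X$ be countably infinite.
\begin{enumerate}[label=(\roman*)]
\item PEL satisfies QCON, WCA, ISPR, SYM, PAR, and EX, and every SRS satisfying these axioms is a coarsening of PEL.
\item An SRS satisfies QCON, QUCON, WCA, ISPR, SYM, EX, and PR if and only if it is PEL.
\end{enumerate}
\end{theorem}

Part (ii) contains Suzuki's theorem, because LE implies SYM, EX, and PR. By part (i), verdicts on rankings of at most three coalitions already give every criterion a veto, however many criteria there are and however long their rankings. In particular, they force the tie in Example~\ref{ex:intro}.

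\subsection{Solutions with a unique extension}

Call an SRS \textit{admissible} if it satisfies QCON, QUCON, WCA, and ISPR. Suzuki's theorem says that Lex-cel has exactly one admissible extension. Extending other single-relation solutions is proposed as a research direction in \cite[Section 5]{Suzuki}. We identify all neutral solutions for which the same conclusion holds.

\begin{theorem}\label{thm:unique}
Let $X$ be countably infinite, and let $F$ be a neutral single-relation solution. Then $F$ has exactly one admissible extension if and only if it is Lex-cel, dual Lex-cel, or the reverse of one of them. In each of these cases, that extension is the Pareto extension of $F$.
\end{theorem}

Nothing is assumed here about the transitivity of $F$ or about how often it declares ties.

\subsection{Finite populations}

All definitions of Section~\ref{sec:model} make sense for finite $X$, which is the usual setting for single power relations \cite{BLM,SAM}. The \textit{size} of a profile is the sum of the cardinalities of the domains of its members. Thus a coalition has one \textit{occurrence} for every member that ranks it.

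\begin{theorem}\label{thm:finite}
Let $X$ be finite, with $|X|=m\geq2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $R$ satisfies LE, QCON, QUCON, WCA, and ISPR. Then $R_\pi=R^{PEL}_\pi$ for every profile $\pi$ of size at most $2^{m-2}+1$. Moreover, $R$ and PEL give the same verdict on $\{x,y\}$ at every profile in which each of the four types has at most $2^{m-2}$ occurrences.
\item PEL satisfies these five axioms, and so does an SRS that differs from PEL at a profile of size $2^{m-2}+2$.
\end{enumerate}
\end{theorem}

The axioms are imposed on all profiles; the size bound concerns the conclusion. With twelve individuals, for instance, they determine the outcome at every profile of size up to $1025$, but not at every profile of size $1026$. In Example~\ref{ex:intro}, the second statement of (i) forces the tie between $1$ and $2$ whenever $m\geq4$.

\subsection{Discussion}\label{sec:discussion}

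\paragraph{Why unanimity appears}
Suppose that $x$ beats $y$ at a profile with $n$ members. Merging $n$ renamed copies of the profile in cyclically shifted orders produces a profile in which every member pools all $n$ criteria. By QCON, $x$ still beats $y$, whatever the order of pooling. Any one criterion can be placed on top, so a solution that reads rankings from the top must give it a veto. In a finite population, pooling is limited by the supply of $2^{m-2}$ coalitions of each type. This is the source of the bound in Theorem~\ref{thm:finite}.

\paragraph{Solutions that are not maximal}
Theorem~\ref{thm:twelve} bounds all solutions in its class, but it lists only the maximal ones. The class itself is uncountable. Let $d_x(\succsim)$ and $d_y(\succsim)$ count the coalitions of types $\{x\}$ and $\{y\}$ in the domain of $\succsim$. For real $\lambda\geq2$, define $R^{(\lambda)}$ by
\[
xP^{(\lambda)}_\pi y\iff xP^{PEL}_\pi y\ \text{ and }\ d_y(\succsim)\leq\lambda d_x(\succsim)\text{ for every member $\succsim$ of $\pi$}.
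\]
The inequality holds at balanced relations and survives merging. Hence $R^{(\lambda)}$ is admissible, and it also satisfies NT, PAR, and EX. The words $(j,-k)$ with $j,k\geq1$ distinguish different values of $\lambda$.

\section{Conclusion}\label{sec:conclusion}

We have examined Suzuki's characterization of PEL without its assumption of Lex-cel and, separately, without its assumption of an infinite population. Table~\ref{tab:summary} collects the results. Two questions about finite populations remain open here: the exact range of validity of Theorem~\ref{thm:twelve}, and whether the bound in Theorem~\ref{thm:finite} increases when NT is added to the five axioms.

\begin{table}[htbp]
\centering
\small
\caption{Overview. QCON, WCA, and ISPR are assumed in every row.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
 & $|X|$ & Further assumptions & Conclusion\\
\midrule
\cite{Suzuki} & $\infty$ & QUCON, LE & PEL\\
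Thm \ref{thm:twelve} & $\infty$ & NT & coarsening of one of twelve SRSs\\
Thm \ref{thm:transitive} & $\infty$ & SYM, TR & $R^A$, its reverse, or $R^U$\\
Thm \ref{thm:PEL}(i) & $\infty$ & SYM, PAR, EX & coarsening of PEL\\
Thm \ref{thm:PEL}(ii) & $\infty$ & QUCON, SYM, EX, PR & PEL\\
Thm \ref{thm:unique} & $\infty$ & QUCON, extends a neutral $F$ & unique for exactly four $F$\\
Thm \ref{thm:finite} & $m$ & QUCON, LE & PEL up to size $2^{m-2}+1$ (sharp)\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proofs of the theorems}\label{app:proofs}

\subsection{Preliminary lemmas}

Fix distinct individuals $x,y$. Lemmas~\ref{lem:merge}--\ref{lem:admissible} hold for finite as well as infinite $X$.

\begin{lemma}\label{lem:merge}
Let $\succsim$ be a merging sum of $\succsim_1$ and $\succsim_2$.
\begin{enumerate}[label=(\alph*)]
\item If $\succsim_2$ is balanced, then $\succsim$ and $\succsim_1$ have the same word.
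\item Let $\beta\in\{-1,1\}$ and $e\in\{\tp,\bt\}$. If $\beta e(\succsim_1)$ and $\beta e(\succsim_2)$ are nonnegative, then $\beta e(\succsim)$ is their maximum.
\end{enumerate}
\end{lemma}

\begin{proof}
The list of margins of $\succsim$ is the sum of two vectors, obtained by inserting zeros into the words of $\succsim_1$ and $\succsim_2$. This gives (a), and also (b) when both vectors vanish. Otherwise, take the first coordinate (the last, if $e=\bt$) at which at least one vector is nonzero. Each nonzero entry there has sign $\beta$, so their sum has sign $\beta$.
\end{proof}

Part (a) of the next lemma is \cite[Lemma 1]{Suzuki}. We give a proof that needs no additional individuals.

\begin{lemma}\label{lem:balanced}
Let $R$ satisfy WCA and ISPR.
\begin{enumerate}[label=(\alph*)]
\item Adding a balanced member to a profile does not change the verdict on $\{x,y\}$.
\item Under SYM, $x$ and $y$ are tied at every profile whose members are all balanced.
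\item Under QUCON, if $\pi$ has an unbalanced member and $x$ beats $y$ at each unbalanced member, then $x$ beats $y$ at $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\succsim$ be balanced. Within its domain, choose a bijection $h$ from the coalitions of type $\{y\}$ to those of type $\{x\}$ that preserves each class. Let $\sigma$ transpose $x$ and $y$. The injection $T\mapsto\sigma(h(T))$ has a finite domain, so it extends to a permutation of all coalitions of type $\{y\}$. Extend it by the identity to a permutation $\tau$ of $\mathcal X$. Then $\tau$ preserves types and $\succsim^\tau$ is symmetric in $x$ and $y$. By WCA, ISPR, and WCA in turn, the profiles
\[
\pi+\mset{\succsim},\qquad \pi^\tau+\mset{\succsim^\tau},\qquad \pi^\tau,\qquad \pi
\]
yield the same verdict. This proves (a).

For (b), use (a) to add $\atom{\{x,y\}}$ and then delete all the original members. For (c), delete the balanced members and apply QUCON repeatedly.
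\end{proof}

\begin{lemma}\label{lem:admissible}
For every $\kappa\in\mathcal K$, both $R^\kappa$ and the Pareto extension of $F^\kappa$ are neutral and admissible.
\end{lemma}

\begin{proof}
Both solutions depend only on the multiset of nonempty words, in the same way for every pair. This gives NT, WCA, and ISPR.

Suppose that $x$ beats $y$ under $R^\kappa$ at $\pi_1$ and $\pi_2$. Let $\pi$ be their sum or a merging sum. Then $s(\pi)=s(\pi_1)+s(\pi_2)$ and $\alpha s(\pi_i)\geq0$ for $i=1,2$. If one of these inequalities is strict, $\pi$ satisfies Definition~\ref{def:twelve}(a). Otherwise, both $\pi_i$ satisfy Definition~\ref{def:twelve}(b). So does $\pi$: this is immediate for a sum, and follows from Lemma~\ref{lem:merge}(b) for a merging sum.

Call a power relation \textit{positive} if $x$ beats $y$ there under $F^\kappa$. This solution ties the pair exactly at the balanced relations. Its Pareto extension therefore lets $x$ beat $y$ exactly when all members are positive or balanced and at least one is positive. Sums clearly preserve this property. Merging sums do too: merging two positive relations gives a positive one by the preceding paragraph, and Lemma~\ref{lem:merge}(a) covers the other cases.
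\end{proof}

\begin{lemma}\label{lem:incomparable}
Let $X$ be infinite. If $xP^\kappa_\succsim y$ implies $xP^{\kappa'}_\succsim y$ for every power relation $\succsim$, then $\kappa=\kappa'$.
\end{lemma}

\begin{proof}
Every finite list of nonzero integers occurs as a word. For a nonempty word $w$, each of the two solutions lets $x$ win at exactly one of $w$ and $-w$. The assumed inclusion is therefore an equality.

It remains to recover $\kappa$ from the words at which $x$ wins. The word $(1,-2,1)$ is won exactly when $\beta=1$. The word $(1,-1)$ is won exactly when $(\beta,e)$ is $(1,\tp)$ or $(-1,\bt)$. Finally, $(1)$ and $(1,-3,1)$ receive the same verdict if $\alpha=0$; only the first is won if $\alpha=1$; and only the second is won if $\alpha=-1$.
\end{proof}

The last lemma is an elementary variant of \cite[Corollary 3.2]{BM}. We use the Erd\H{o}s--Szekeres theorem \cite{ES}: a sequence of at least $(\ell-1)^2+1$ distinct reals has a monotone subsequence of length $\ell$.

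\begin{lemma}\label{lem:ramsey}
For all integers $M,\ell\geq2$, there is $N$ with the following property. For any distinct reals $u_1,\dots,u_N$, there are a real $c$ and a strictly increasing or strictly decreasing sequence $p_1,\dots,p_\ell$ in $[N]$ such that the numbers $v_k:=u_{p_k}-c$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item all $v_k$ are nonzero and have the same sign;
\item $|v_k|\geq M|v_{k+1}|$ for $k<\ell$;
\item either $M|c|\leq|v_k|$ for all $k$, or $M|v_k|\leq|c|$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h:=4\ell^2+2$, $N:=2(2M)^h$, and $A_1:=\{u_1,\dots,u_N\}$. Given $A_j$ with $j<h$, divide $[\min A_j,\max A_j]$ into $2M$ equal intervals. Let $A_{j+1}$ be the intersection of $A_j$ with an interval containing at least $|A_j|/(2M)$ of its points. All these sets have at least two points, and their diameters satisfy $\delta_j\geq2M\delta_{j+1}>0$.

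Choose $c\in A_h$, and let $b_j$ be a point of $A_j$ farthest from $c$. Since $c\in A_j$, we have $\delta_j/2\leq|b_j-c|\leq\delta_j$. Hence
\[
|b_j-c|\geq M|b_{j+1}-c|>0\qquad(j<h).
\]
At most two indices $j$ satisfy $|c|/M<|b_j-c|<M|c|$. Discard them. Divide the remaining points into four groups according to the sign of $b_j-c$ and the alternative in (c) that it satisfies. One group has at least $\ell^2$ points. List their positions in $u_1,\dots,u_N$ in order of increasing $j$, and take a monotone subsequence of length $\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twelve}}

\begin{proof}[Proof of (i)]
Fix $(x,y)$. For a positive integer $N$, say that $f\in\mathbb Z^N$ \textit{represents} a power relation if deleting the zeros of $f$ leaves the word of that relation. A list $(f_1,\dots,f_n)$ represents a profile if its entries represent the members, one each. The list is \textit{winning} if it represents some profile at which $x$ beats $y$ under $R$. Its \textit{total} is $f_1+\dots+f_n$.

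Reordering a winning list keeps it winning. So does appending zero vectors, by ISPR. By Lemma~\ref{lem:balanced}(b), a list consisting of zero vectors is not winning.

\medskip
\textbf{Step 1.} If $(f_1,\dots,f_n)$ and $(g_1,\dots,g_n)$ are winning, so is $(f_1+g_1,\dots,f_n+g_n)$.

Take profiles $\mset{\succsim_1,\dots,\succsim_n}$ and $\mset{\succsim'_1,\dots,\succsim'_n}$, represented by these lists, at which $x$ beats $y$. There are infinitely many coalitions of each type. By WCA, we may therefore assume that no coalition occurs in both profiles.

Give the classes of $\succsim_i$ real positions that increase strictly from the best class to the worst. Put the classes with nonzero margin at the successive points of the support of $f_i$, and put the other classes at noninteger positions. Do the same for $\succsim'_i$ using $g_i$. Now rank the union of the two domains by position, with equal positions tied. This is a merging sum of $\succsim_i$ and $\succsim'_i$. Its margin at an integer position $p$ is $f_i(p)+g_i(p)$, and all other margins vanish. It is thus represented by $f_i+g_i$, and QCON proves the claim.

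\medskip
\textbf{Step 2.} No nonempty sum of totals of winning lists, with repetitions allowed, is the zero vector.

Pad the lists with zero vectors to a common length $n$ and add them using Step 1. This gives a winning list $(f_1,\dots,f_n)$ whose total $f$ is the sum in question. Its $n$ cyclic shifts are winning, and their sum is $(f,\dots,f)$. This list is winning by Step 1, so $f\neq0$.

\medskip
\textbf{Step 3.} We assume that (i) fails and select an index $\kappa$.

For each $\kappa\in\mathcal K$, choose a profile $\pi_\kappa$ at which $x$ beats $y$ under $R$ but not under $R^\kappa$. Let $H\geq1$ be an integer such that, in each of these twelve profiles, the absolute values of all entries of all words sum to at most $H$. Put $M:=2H+1$ and $\ell:=H+1$, and take $N$ from Lemma~\ref{lem:ramsey}. Let $T\subseteq\mathbb Z^N$ be the set of totals of all lists representing one of the twelve profiles. This set is finite and nonempty.

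Gordan's theorem \cite{Gordan} states that, for a finite set of real vectors, either a nontrivial nonnegative combination vanishes, or some linear functional is positive on all of them. Since the vectors in $T$ are integral, a vanishing combination could be chosen with rational, and hence with integer, coefficients. Step 2 excludes this. There is therefore $u\in\mathbb R^N$ with
\begin{equation}\label{eq:positive}
u\cdot f>0\qquad\text{for all }f\in T.
\end{equation}
After a small perturbation, the coordinates of $u$ are distinct.

Apply Lemma~\ref{lem:ramsey} to $u$, and define $\kappa=(\alpha,\beta,e)$ as follows. Let $\beta$ be the common sign of the $v_k$. Let $e=\tp$ if $p_1<\dots<p_\ell$, and $e=\bt$ otherwise. Let $\alpha=0$ under the first alternative of (c). Under the second, $c\neq0$, and we let $\alpha$ be the sign of $c$.

\medskip
\textbf{Step 4.} The profile $\pi_\kappa$ contradicts \eqref{eq:positive}.

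Write $s:=s(\pi_\kappa)$. Each word in $\pi_\kappa$ has length at most $H$, so the profile can be represented by vectors supported in $\{p_1,\dots,p_\ell\}$. The total $f$ of any such list belongs to $T$ and satisfies
\[
u\cdot f=cs+\sum_{k=1}^{\ell}f(p_k)v_k,\qquad \sum_{k=1}^{\ell}|f(p_k)|\leq H,\qquad |s|\leq H.
\]
Since $x$ does not beat $y$ at $\pi_\kappa$ under $R^\kappa$, we have $\alpha s\leq0$.

\textit{Case 1: $\alpha s<0$.} Then $cs\leq-|c|$ and $|v_k|\leq|c|/M$ for all $k$. Hence $u\cdot f\leq-|c|+H|c|/M<0$.

\textit{Case 2: $\alpha s=0$.} By Lemma~\ref{lem:balanced}(b), some member of $\pi_\kappa$ is unbalanced. Since Definition~\ref{def:twelve}(b) fails, some member $\succsim$ has $\beta e(\succsim)=-1$. Let $r$ be the length of its word. Represent it by the vector with support $\{p_1,\dots,p_r\}$, and represent all other members by vectors supported in $\{p_2,\dots,p_\ell\}$. Then $f(p_1)$ is the first entry of the word of $\succsim$ if $e=\tp$, and the last entry if $e=\bt$. In both cases,
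\[
f(p_1)v_1\leq-|v_1|.
\]
The terms with $k\geq2$ contribute at most $H|v_1|/M$ in absolute value. The same bound holds for $cs$, because either $s=0$, or $\alpha=0$ and $|c|\leq|v_1|/M$. Hence $u\cdot f\leq-|v_1|(1-2H/M)<0$.

Both cases contradict \eqref{eq:positive}, which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
NT implies SYM. Apply (i) to one ordered pair. Since $R$ and $R^\kappa$ are neutral, the same $\kappa$ works for all ordered pairs, so $R$ is a coarsening of $R^\kappa$. By Lemma~\ref{lem:admissible}, every $R^\kappa$ satisfies the four axioms and QUCON. Thus every maximal solution is one of the $R^\kappa$.

Conversely, suppose that $R^\kappa$ is a coarsening of a solution $R$ in the class. Then $R$ is a coarsening of some $R^{\kappa'}$. Lemma~\ref{lem:incomparable} gives $\kappa=\kappa'$, so $R=R^\kappa$. The same lemma shows that the twelve solutions are distinct.
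\end{proof}

\subsection{Proof of Theorem \ref{thm:transitive}}

\begin{proof}
The three rules are transitive. They satisfy the other axioms because $s$ is additive under sums and merging sums, is unchanged by type-preserving permutations, and vanishes at symmetric relations. Conversely, let $R$ satisfy the five axioms.

\medskip
\textbf{Step 1.} If $a_\pi(x)=a_\pi(y)=k$, then $xI_\pi y$.

Choose $z\neq x,y$ that does not appear in $\pi$. Form $\pi'$ by adding one copy of $\atom{\{x,y\}}$ and $k+1$ copies of $\atom{\{z\}}$. For the pair $(x,z)$, we have $s(\pi')=0$, and both words $(1)$ and $(-1)$ occur. All twelve solutions therefore tie $x$ and $z$. Theorem~\ref{thm:twelve}(i), applied to both orders of this pair, gives $xI_{\pi'}z$. Likewise $yI_{\pi'}z$. By TR, $xI_{\pi'}y$, and by ISPR, $xI_\pi y$.

\medskip
\textbf{Step 2.} For distinct $x,y$, whether $xR_\pi y$ holds depends only on $(a_\pi(x),a_\pi(y))$.

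Let $(\pi,x,y)$ and $(\pi',x',y')$ have the same pair of counts $(j,k)$. Choose distinct $z,z',z''\notin\{x,y,x',y'\}$ that appear in neither profile. Let $\pi^*$ consist of $j$ copies of $\atom{\{z\}}$, $k$ copies of $\atom{\{z'\}}$, and one copy of $\atom{\{z''\}}$. At $\pi+\pi^*$, Step 1 ties $x$ with $z$ and $y$ with $z'$. By ISPR, TR, and ISPR in turn,
\[
xR_\pi y\iff xR_{\pi+\pi^*}y\iff zR_{\pi+\pi^*}z'\iff zR_{\pi^*}z'.
\]
The same chain holds for $(\pi',x',y')$.

\medskip
\textbf{Step 3.} By Step 2, $R$ is induced by a complete relation on the nonnegative integers. This relation is transitive, since any three counts can be realized in one profile. Adding $\atom{\{x,y\}}$ and using ISPR shows that it compares $k+1$ with $k$ in the same way for all $k$. By transitivity, it is the usual order, the reverse order, or complete indifference.
\end{proof}

\subsection{Proof of Theorem \ref{thm:PEL}}

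\begin{proof}
PEL is admissible by Lemma~\ref{lem:admissible}. It satisfies LE, and hence SYM, PAR, EX, and PR.

(i) Let $R$ satisfy the axioms. Fix $(x,y)$ and take $\kappa$ from Theorem~\ref{thm:twelve}(i). By PAR and EX, $x$ beats $y$ under $R$, and hence under $R^\kappa$, at power relations with words $(1)$ and $(1,-2)$. Their sums have opposite signs, so $\alpha=0$. The first word then gives $\beta=1$, and the second gives $e=\tp$. Thus $R^\kappa$ is PEL, whichever pair was chosen.

(ii) Let $R$ satisfy the seven axioms. By SYM and PR, $x$ beats $y$ at $\{\{x,y\}\}\succ\{\{x\}\}$, whose word is $(1)$. The proof of (i) therefore shows that $R$ is a coarsening of PEL.

Suppose that $\tp(\succsim)=1$. Then $y$ does not beat $x$ at $\succsim$. If they were tied, we could append a new coalition of type $\{y\}$ as the worst class, and PR would make $y$ beat $x$. The new relation still has $\tp=1$, so this is impossible for a coarsening of PEL. Hence $x$ beats $y$ at $\succsim$. By Lemma~\ref{lem:balanced}(c), every strict comparison of PEL is also made by $R$.
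\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

\begin{proof}
The four solutions in the statement are the $F^\kappa$ with $\alpha=0$. For such $\kappa$, the Pareto extension of $F^\kappa$ is $R^\kappa$, which is admissible. Let $R$ be any admissible extension of $F^\kappa$. It satisfies SYM, so Theorem~\ref{thm:twelve}(i) supplies an index for each ordered pair. By Lemma~\ref{lem:incomparable}, that index is $\kappa$. Hence $R$ is a coarsening of $R^\kappa$, and Lemma~\ref{lem:balanced}(c) gives the opposite inclusion.

Conversely, suppose that a neutral $F$ has exactly one admissible extension $R$. We construct several admissible extensions of $F$, each of which must equal $R$.

\medskip
\textbf{Step 1.} For some $\kappa$, $R$ is a coarsening of the Pareto extension $Q$ of $F^\kappa$.

For a permutation $\sigma$ of $X$, define $R'$ by $xR'_\pi y\Leftrightarrow\sigma(x)R_{\pi^\sigma}\sigma(y)$. This SRS is admissible, and it extends $F$ because $F$ is neutral. So $R'=R$, that is, $R$ satisfies NT. By Theorem~\ref{thm:twelve}(ii), $R$ is a coarsening of some $R^\kappa$.

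The corresponding $Q$ is admissible by Lemma~\ref{lem:admissible}. Intersecting the strict parts of two admissible SRSs gives an admissible SRS. For $R$ and $Q$, the intersection extends $F$, since every strict comparison of $F$ is one of $F^\kappa$. It therefore equals $R$.

\medskip
\textbf{Step 2.} If $x$ beats $y$ under $Q$ at a profile with at least two unbalanced members, then $x$ beats $y$ there under $R$.

Let $\nu(\pi)$ count the unbalanced members of $\pi$. Under $R^+$, let $x$ beat $y$ at $\pi$ if it does so under $R$, or if it does so under $Q$ and $\nu(\pi)\geq2$. By Step 1, this defines a coarsening of $Q$. It extends $F$ and satisfies WCA and ISPR.

Suppose that $x$ beats $y$ under $R^+$ at $\pi_1$ and $\pi_2$. Then it does so under $Q$ at both profiles, at their sum, and at all their merging sums. Since $\nu(\pi_1+\pi_2)\geq2$, QUCON holds for $R^+$.

Now let $\pi\in\pi_1\oplus\pi_2$. As in the proof of Lemma~\ref{lem:admissible}, all members of $\pi_1$ and $\pi_2$ are positive or balanced, and a positive member stays positive after merging. Hence $\nu(\pi)\geq\max\{\nu(\pi_1),\nu(\pi_2)\}$. If $\nu(\pi)\geq2$, then $xP^+_\pi y$ by definition. Otherwise, $\nu(\pi_1)=\nu(\pi_2)=1$. Then $x$ beats $y$ at both profiles under $R$, and hence also at $\pi$. So $R^+$ satisfies QCON, and $R^+=R$.

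\medskip
\textbf{Step 3.} Call $\pi$ \textit{exceptional} if $F$ ties $x$ and $y$ at some unbalanced member, and every other member is balanced or an atom. We show that $x$ does not beat $y$ under $R$ at an exceptional profile.

Under $R^-$, let $x$ beat $y$ at $\pi$ if it does so under $R$ and $\pi$ is not exceptional. This SRS extends $F$. Whether a profile is exceptional is unaffected by adding a balanced member. It is also unaffected by a type-preserving permutation, since $R$ satisfies WCA. Hence $R^-$ satisfies ISPR and WCA.

If $\pi_1+\pi_2$ is exceptional, so is the summand containing the distinguished member. This gives QUCON. A merging sum contains no atoms, because domains are nonempty. If it is exceptional, its only unbalanced member is therefore one at which $F$ ties the pair, and Lemma~\ref{lem:balanced}(a) shows that $R$ ties the pair at the whole profile. Thus $R^-$ and $R$ agree at all merging sums, which gives QCON. We conclude that $R^-=R$.

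\medskip
\textbf{Step 4.} We have $F=F^\kappa$ and $\alpha=0$.

If $F\neq F^\kappa$, Step 1 gives $x,y$ and a relation $\succsim$ at which $F$ ties the pair while $x$ beats $y$ under $F^\kappa$. Under $F^\kappa$, $x$ also beats $y$ at one of the atoms $\atom{\{x\}}$ and $\atom{\{y\}}$. The profile consisting of $\succsim$ and this atom is exceptional. Yet $x$ beats $y$ there under $R$ by Step 2, contrary to Step 3.

So $F=F^\kappa$, and both $Q$ and $R^\kappa$ are admissible extensions of $F$. If $\alpha\neq0$, take a two-member profile with words $(2\alpha)$ and $(-\alpha)$. There $x$ beats $y$ under $R^\kappa$, while $Q$ ties them. Uniqueness therefore forces $\alpha=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

Put $q:=2^{m-2}$. For any distinct $x,y$, there are exactly $q$ coalitions of each type.

\begin{proof}[Proof of (i)]
Fix $(x,y)$ and $\pi$. If $\tp$ does not take both values $1$ and $-1$ on the members of $\pi$, then LE and Lemma~\ref{lem:balanced}(b),(c) give the verdict of PEL, regardless of size.

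Suppose that both values are taken. Then types $\{x\}$ and $\{y\}$ both occur. If $\pi$ has size at most $q+1$, each type consequently has at most $q$ occurrences. It remains to prove $xI_\pi y$ under this last condition.

Suppose not. Exchanging $x$ and $y$ if necessary, assume $xP_\pi y$. Index the members of $\pi$ as $\succsim_i$ with $i\in\mathbb Z_n$, so that $\tp(\succsim_0)=-1$.

\medskip
\textbf{Step 1.} We arrange renamed copies of the members into blocks with disjoint domains.

Let $\mathcal U$ be the set of coalitions occurring in $\pi$. For $S\in\mathcal U$, let $J_S$ be the set of indices $i$ such that $\succsim_i$ ranks $S$, and put $\mu(S):=|J_S|$. By the bound on occurrences, we can choose pairwise distinct coalitions
\[
S[k]\qquad(S\in\mathcal U,\ k\in\mathbb Z_{\mu(S)}),
\]
where $S[k]$ has the same type as $S$. Let $G:=\prod_{S\in\mathcal U}\mathbb Z_{\mu(S)}$. For $g\in G$, extend the injection $S\mapsto S[g_S]$ to a type-preserving permutation $\tau_g$ of $\mathcal X$. By WCA and QUCON, $x$ beats $y$ at
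\[
\hat\pi:=\sum_{g\in G}\pi^{\tau_g}.
\]

Choose elements $h^i\in G$, for $i\in\mathbb Z_n$, such that for each $S$ the map $i\mapsto h^i_S$ restricts to a bijection from $J_S$ onto $\mathbb Z_{\mu(S)}$. This can be done separately in each coordinate. Let $\succsim_{i,g}$ be the image of $\succsim_i$ under $\tau_{g+h^i}$. Translation by $h^i$ permutes $G$, so
\[
\hat\pi=\mset{\,\succsim_{i,g}\ \mid\ i\in\mathbb Z_n,\ g\in G\,}.
\]
The domain of $\succsim_{i,g}$ is $\mathcal D_{i,g}:=\{S[g_S+h^i_S]\mid S\in\mathcal U,\ i\in J_S\}$. For each fixed $g$, these $n$ domains are pairwise disjoint by the choice of the $h^i$.

\medskip
\textbf{Step 2.} We pool each block.

Let $\sqsupseteq_g$ be the power relation obtained by placing $\succsim_{0,g},\succsim_{1,g},\dots,\succsim_{n-1,g}$ one below another in this order. Then $\tp(\sqsupseteq_g)=-1$. For $t\in[n]$, let $\hat\pi_t$ have one member for each $(j,g)\in\mathbb Z_n\times G$, namely the restriction of $\sqsupseteq_g$ to
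\[
\mathcal D_{j,g}\cup\mathcal D_{j+1,g}\cup\dots\cup\mathcal D_{j+t-1,g}.
\]
We have $\hat\pi_1=\hat\pi$. For $t<n$, match the member $(j,g)$ of $\hat\pi_t$ with $\succsim_{j+t,g}$. This is a bijective matching with disjoint domains, so $\hat\pi_{t+1}\in\hat\pi_t\oplus\hat\pi$. By QCON and induction, $x$ beats $y$ at $\hat\pi_n$.

Every member of $\hat\pi_n$ is one of the relations $\sqsupseteq_g$. By LE and QUCON, $y$ beats $x$ at $\hat\pi_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
PEL satisfies LE by definition and the other four axioms by Lemma~\ref{lem:admissible}. For the second solution, fix one ordered pair $(x,y)$. Recall that $d_x(\succsim)$ counts the ranked coalitions of type $\{x\}$, so $0\leq d_x(\succsim)\leq q$. Define
\[
\varphi(\succsim):=\begin{cases}
d_x(\succsim)&\text{if }\tp(\succsim)=1,\\
0&\text{if }\tp(\succsim)=0,\\
d_x(\succsim)-q&\text{if }\tp(\succsim)=-1,
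\end{cases}
\]
and let $\varphi(\pi)$ be the sum over the members of $\pi$. Let $x$ beat $y$ exactly when $\varphi(\pi)>0$. For every other ordered pair, including $(y,x)$, use the strict comparisons of PEL.

We have $\varphi(\succsim)>0$ if and only if $\tp(\succsim)=1$. Thus $\varphi(\pi)>0$ excludes $yP^{PEL}_\pi x$, so we have defined an SRS, and it satisfies LE. WCA, ISPR, and QUCON are immediate from the definition of $\varphi$.

For QCON, it suffices to prove
\[
\varphi(\succsim)\geq\varphi(\succsim_1)+\varphi(\succsim_2)
\]
whenever $\succsim$ is a merging sum of $\succsim_1$ and $\succsim_2$. The function $d_x$ is additive under merging, and $d_x-q\leq\varphi\leq d_x$ at every power relation. If some $\succsim_i$ has $\tp=-1$, then
\[
\varphi(\succsim_1)+\varphi(\succsim_2)\leq d_x(\succsim)-q\leq\varphi(\succsim).
\]
Otherwise, Lemma~\ref{lem:merge}(b) applies. Either all three relations are balanced and all three values are $0$, or $\tp(\succsim)=1$ and $\varphi(\succsim)=d_x(\succsim_1)+d_x(\succsim_2)$. The inequality holds in both cases.

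Finally, let $\pi$ consist of $q+1$ copies of $\atom{\{x\}}$ and one copy of $\atom{\{y\}}$. It has size $q+2$, and $\varphi(\pi)=1$. So $x$ beats $y$ at $\pi$, whereas PEL ties them.
\end{proof}

\section{Independence of the axioms}\label{app:independence}

In this appendix, $X$ is countably infinite.

\begin{proposition}\label{prop:independence}
The seven axioms in Theorem~\ref{thm:PEL}(ii) are logically independent.
\end{proposition}

\begin{proof}
For each axiom, we give an SRS different from PEL that satisfies the other six. By Theorem~\ref{thm:PEL}(ii), it violates the axiom named. The first four solutions satisfy LE, and hence SYM, EX, and PR. Those in items 1, 2, 3, and 6 appear in \cite{Suzuki}.

\begin{enumerate}
\item \textit{QCON.} Let $x$ beat $y$ when the sum of $\tp$ over all members is positive. This is majority Lex-cel.

\item \textit{QUCON.} Let $x$ beat $y$ when it does so under PEL and at most one member is an unbalanced atom. QCON holds because merging sums contain no atoms. Two copies of $\atom{\{x\}}$ give a tie.

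\item \textit{ISPR.} Let $x$ beat $y$ when every member has $\tp=1$. QCON follows from Lemma~\ref{lem:merge}(b).

\item \textit{WCA.} Call a power relation \textit{marked} if it ranks the coalition $\{x,y\}$. Let $\psi(\pi)$ be the sum of $\tp$ over the marked members. Let $x$ beat $y$ if it does so under PEL, or if $\psi(\pi)>0$ and all unmarked members have $\tp\geq0$. In either case, the sum of $\tp$ over all members is positive, so the relation is asymmetric. LE and ISPR are immediate.

Suppose that $x$ beats $y$ at $\pi_1$ and $\pi_2$, and let $\pi$ be their sum or a merging sum. If $x$ beats $y$ at both under PEL, it does so at $\pi$. Otherwise, $\psi(\pi_1)+\psi(\pi_2)>0$ and all unmarked members of both profiles have $\tp\geq0$. This settles the case of a sum. Two marked relations cannot be merged, since their domains intersect. By Lemma~\ref{lem:merge}(b), merging a relation with one that has $\tp\geq0$ does not lower its value of $\tp$. In a merging sum, therefore, $\psi(\pi)\geq\psi(\pi_1)+\psi(\pi_2)>0$ and all unmarked members have $\tp\geq0$. Thus QUCON and QCON hold.

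The solution differs from PEL at the profile with two copies of $\{\{x\}\}\succ\{\{x,y\}\}$ and one copy of $\{\{y\}\}\succ\{\{x,y\}\}$.

\item \textit{SYM.} Fix a strict linear order on $X$. Follow PEL, except that a pair for which all members are balanced is ranked by this order. If $x$ precedes $y$, then $x$ beats $y$ exactly when all members have $\tp\geq0$, and this condition survives sums and merging sums. PR is vacuous, because distinct individuals are never tied at a single power relation.

\item \textit{EX.} Take the appearance rule $R^A$.

\item \textit{PR.} Take $R^{(2)}$ from Section~\ref{sec:discussion}.\qedhere
\end{enumerate}
\end{proof}

Item 4 also establishes the independence of WCA in Suzuki's theorem. The size-weighted solution offered for that purpose in \cite[Appendix B]{Suzuki} does not satisfy LE: it lets $y$ beat $x$ at the relation with the single class $\{\{x,z\},\{y\}\}$, where Lex-cel ties them.

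\begin{proposition}
None of the four axioms in Theorem~\ref{thm:twelve}(i) can be omitted.
\end{proposition}

\begin{proof}
For SYM, use item 5 above. It makes a strict comparison at a balanced relation, which no $R^\kappa$ does.

For a solution satisfying LE, Lemma~\ref{lem:incomparable} shows that the conclusion of Theorem~\ref{thm:twelve}(i) can hold only if the solution is a coarsening of PEL. The solutions in items 1 and 4 are not coarsenings of PEL, which settles QCON and WCA. For ISPR, use Lex-cel on one-member profiles and $R^A$ on all others. This SRS satisfies LE and WCA. It satisfies QCON because merging preserves the number of members. At a profile with words $(2)$ and $(-1)$, it lets $x$ beat $y$ while PEL ties them.
\end{proof}

\end{document}
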